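# Can a transformer recall with embeddings it never learned? Sharp dimension exponents for latent concept association

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Rajendran, Ravikumar and Aragam showed that a one-layer transformer solves latent concept association when its embedding dimension $d$ is as large as the vocabulary size $V$. Their experiments suggest that embeddings must be trained once $d<V$. We determine how far $d$ can be lowered when the tied embeddings stay frozen at a Gaussian initialization, for fixed temperature and noise level and $V\to\infty$.

For context lengths between $\log^3V$ and $V^{o(1)}$, the threshold is $d=V^{(1+H(p))/2+o(1)}$. Here $H$ is binary entropy and $p$ is the rate at which informative tokens flip the concepts of the target. Above the threshold a Hebbian value matrix succeeds. Below it, all key, query and value matrices have vanishing accuracy.

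For uniform attention we find the whole trade-off between the exponents of dimension and context length. At temperatures above $\beta_c\approx4.02$ and with long contexts, a value matrix with polynomially fewer than $V$ entries succeeds by detecting which token is missing.

## 1 Introduction

Suppose that every word you know has been given a random code, and that you may learn associations but never change a code. How long must the codes be before a collection of related words reliably brings the right word to mind?

Latent concept association [JRRA24] makes this question precise. A token is a vector of $m$ binary concepts, so $V=2^m$, and a target must be recalled from tokens that resemble it. The basic construction of [JRRA24] uses orthonormal embeddings, a Hebbian value matrix, and a context length of order at least $m^2V$. In the accompanying experiments, frozen Gaussian embeddings work when $d>V$ and lose accuracy when $d<V$. The theory of linear associative memory suggests a different boundary, $d^2\approx V$, which is one parameter per target up to logarithms.

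We show that neither boundary holds in general. With short contexts, the network needs about one parameter for each typical *pair* of a target and a context token. Longer contexts lower this cost, and at high temperature they lower it below one parameter per target.

**Contributions.** All results concern the one-layer model of [JRRA24] with frozen, tied Gaussian embeddings.

1. We give a value matrix that succeeds with $m^3$ context tokens when $d=V^\delta$ and $\delta>\delta_0=(1+H(p))/2$ (Section 4.1). At the default temperature of [JRRA24], $\delta_0\approx0.920$.
2. We prove that $\delta_0$ is optimal for subpolynomial contexts, even if attention and value weights are chosen with full knowledge of the embeddings (Section 4.2).
3. For uniform attention, we determine the optimal context exponent as a function of $\delta$ at every temperature (Section 4.3). This includes a phase with $\delta<1/2$ (Section 4.4).

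## 2 Literature review

**Associative memory.** Outer-product memories were used to analyze transformers in [BCB+23, CDB23]. Nichani, Lee and Bietti [NLB24] showed that a $d\times d$ matrix stores about $d^2$ associations between random embeddings, up to logarithms. Barnfield et al. [BKN+26] proved the sharp threshold $d^2=2n\log n$ for $n$ associations, with natural logarithm; see also [GGM26]. Zucchet, Lee and Linderman [ZLL26] found that capacity drops by a factor $k$ when each cue has $k$ admissible outputs, which is close in spirit to our count of pairs. These capacity results use independent random cues. Our cues are noisy averages over overlapping neighborhoods, and they share their embeddings with the outputs.

**Transformers on recall tasks.** Vural et al. [VBSW26] study gradient training with random embeddings when the context contains one informative token. There, longer contexts make learning harder. Ravfogel et al. [RYBB26] obtain logarithmic dimension for factual recall with designed embeddings. To our knowledge, no earlier work determines the frozen-embedding threshold for latent concept association.

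**Borrowed ideas.** Reading from a Hamming ball recalls sparse distributed memory [Kan88]. Our projection $Q$ is a novelty filter in the sense of Kohonen and Oja [KO76]. Lemma 6 belongs to the line of results showing that projections of a large Gaussian sample look Gaussian [BKN18]. Its proof uses the dyadic splitting of singular values familiar from low-rank matrix recovery.

## 3 Problem setup

### 3.1 Latent concept association

Tokens are elements of $\{0,1\}^m$, and $D_H$ is Hamming distance. Fix a temperature $\beta>0$ and a signal fraction $\omega\in(0,1]$. We use the default neighborhoods of [JRRA24]:
$$\pi(y,z)\propto e^{-D_H(y,z)/\beta}\quad(z\ne y),\qquad \pi(y,y)=0.$$
The target $y$ is uniform. Given $y$, the context tokens $z_1,\dots,z_L$ are independent. The last has law $\pi(y,\cdot)$, and the others have law $\omega\pi(y,\cdot)+(1-\omega)\mathrm{Unif}$. Put
$$p=\frac1{1+e^{1/\beta}},\qquad \rho=1-2p.$$
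Thus $\pi$ flips each concept with probability $p$, conditioned on at least one flip.

### 3.2 Transformer network architecture

The embeddings $e_t\sim N(0,I_d)$ are independent, and $E=W_E^\top$ is the $V\times d$ matrix with rows $e_t^\top$. The logits are
$$f_t=e_t^\top W_Vh,\qquad h=\sum_{l\le L}\alpha_le_{z_l},\qquad \alpha_l\propto\exp\big(\langle W_Ke_{z_l},W_Qe_{z_L}\rangle/\sqrt{d_a}\big),$$
where $\sum_l\alpha_l=1$ and $d_a$ is the head size. Attention is *uniform* if $W_K=W_Q=0$. The accuracy is the probability, over target and context, that $f_y>f_t$ for all $t\ne y$.

Throughout, $d=\lceil V^\delta\rceil$ for a fixed $\delta\in(0,1)$, and $m\to\infty$. The weights may depend arbitrarily on $E$. A class of weights *succeeds* if its best accuracy tends to 1 in probability over $E$. It *fails* if its best accuracy tends to 0 in probability.

Freezing is a severe restriction. If one may choose $e_t$ to be the $\pm1$ code of $t$, then $W_V=I$ with uniform attention computes a coordinatewise majority, and $d=m$ suffices.

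## 4 Theoretical analysis

From here on, logarithms have base 2, and $H^{-1}$ takes values in $[0,1/2]$. Define
$$\Gamma(r)=-r\log p-(1-r)\log(1-p),\qquad D(r)=\Gamma(r)-H(r),\qquad \delta_0=\frac{1+H(p)}2.$$
Under $\pi$, a token at distance $rm$ from the target has probability about $V^{-\Gamma(r)}$. All such tokens together have probability about $V^{-D(r)}$.

### 4.1 A wider associative memory model

The value matrix of [JRRA24] associates each token with its neighbors at distance one. Those neighbors almost never occur in a short context, so we enlarge the radius.

**Theorem 1.** *If $\delta>\delta_0$ and $L\ge m^3$, then uniform attention succeeds with*
$$W_V=\sum_te_t\Big(\sum_{t':\,1\le D_H(t,t')\le pm}e_{t'}\Big)^\top.$$

This matrix stores about $V^{1+H(p)}$ pairs in $d^2$ entries, which explains the exponent.

### 4.2 The role of attention

Trained attention could discard unhelpful tokens, or serve as a second memory. For short contexts, neither improves the exponent.

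**Theorem 2.** *If $\delta<\delta_0$, there is $\lambda_0=\lambda_0(\beta,\delta)>0$ such that the class of all $(W_K,W_Q,W_V)$ fails whenever $L\le V^{\lambda_0}$.*

No bound on the weights is assumed. The proof shows that, for all weights at once, the context embeddings can be exchanged for fresh Gaussian vectors.

### 4.3 On the role of context length

Longer contexts contain tokens unusually close to the target, and fewer such pairs need to be stored. To describe the gain, put
$$\ell=\log\tfrac1\rho,\quad H_2=1-\log(1+\rho^2),\quad r_2=\tfrac{p^2}{p^2+(1-p)^2},$$
$$\kappa_0=H^{-1}(\tfrac12),\quad \kappa_1=\tfrac\rho{1+\rho},\quad \kappa_2=\tfrac{\rho^2}{1+\rho^2}.$$
Let $\beta_c=-1/\ln(1-2\kappa_0)\approx4.02$, the temperature at which $\kappa_1=\kappa_0$. Set
$$\kappa_\infty=\begin{cases}\kappa_0,&\beta\le\beta_c,\\ \big(\tfrac12-\log(1+\rho)\big)/\ell,&\beta>\beta_c,\end{cases}$$
$$\delta_1=\tfrac{1+\Gamma(r_2)}2,\qquad \delta_2=1-H(\kappa_2),\qquad \delta_\infty=H(\kappa_\infty).$$
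The following ranges, some possibly empty, partition $(\delta_\infty,\delta_0)$.

| Phase | Range of $\delta$ | $\lambda^*(\delta)$ |
|---|---|---|
| I | $\delta_1\le\delta<\delta_0$ | $D(r)$, where $\Gamma(r)=2\delta-1$ |
| II | $\max\{\delta_2,\frac12\}<\delta<\delta_1$ | $1+H_2-2\delta$ |
| III | $1-\delta_\infty<\delta\le\delta_2$ | $1-\delta+2\ell H^{-1}(1-\delta)$ |
| IV | $\delta_\infty<\delta\le1-\delta_\infty$ | $1-\delta+2\ell\kappa_\infty$ |

**Theorem 3.** *Consider uniform attention with an arbitrary value matrix.*

*(a) If $\delta<\delta_\infty$, this class fails, whatever the context length.*

*(b) Let $\delta_\infty<\delta<\delta_0$. The class succeeds if $L\ge V^\lambda$ for a constant $\lambda>\lambda^*(\delta)$. It fails if $L\le V^\lambda$ for a constant $\lambda<\lambda^*(\delta)$.*

At $\beta=1$ only phases I and II occur. For $1/2<\delta<0.81$ the boundary is then $d^2L\approx V^{1.721}$.

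### 4.4 Recalling the token that is missing

If $\beta>\beta_c$, then $\delta_\infty<1/2$, and $\delta_\infty\to0$ as $\beta\to\infty$. Phase IV therefore contains successful value matrices with polynomially fewer than $V$ entries.

The construction uses the fact that $\pi$ never produces the target itself. The distribution $\pi(y,\cdot)$ is a smooth bump with a hole at $y$. Let $Q$ project away the embedding directions that carry low-degree functions of the concepts. This removes most of the bump and leaves the hole. Because the embeddings are tied, $W_V=-Q$ gives the largest logit to the missing token. No individual association is stored.

## 5 Conclusions

For short contexts, frozen Gaussian embeddings work polynomially below $d=V$, but they need polynomially more than $d=\sqrt V$ even with trained attention. With uniform attention, longer contexts lower the dimension exponent to $\delta_\infty$ and no further.

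## 6 Limitations

We determine exponents and do not treat the boundaries themselves. The hidden factors matter at small vocabularies, so the results do not contradict the measurements of [JRRA24], where $m\le8$. The lower bound for trained attention covers only $L\le V^{\lambda_0}$. Whether attention changes $\lambda^*$ remains open. We do not analyze gradient descent, residual connections or further layers.

## Appendix A. Additional theoretical results and proofs

### A.1 Preliminaries

The symbol $\lesssim$ hides constants, and $\lessapprox$ also hides powers of $m$. A quantity is *negligible* if it is $O(V^{-\epsilon})$ for some constant $\epsilon>0$. "W.h.p." means with probability $1-o(1)$. Unmarked norms are Euclidean or operator norms, and $\mathbf 1_t$ is a coordinate vector of $\mathbb R^V$.

A *kernel* is a $V\times V$ matrix $K$ whose entries depend only on Hamming distance. Its row at $y$ is $K_y$. Kernels are symmetric and act as scalars on the characters $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$ of each degree $|S|$. Let $\Pi_k$ project onto degrees at least $k$. Its corank is $n_k\le V^{H(k/m)}$ for $k\le m/2$.

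Put $a=(1-p)^m=(1+\rho)^m/V$. The eigenvalue of $\pi$ at degree $j$ is
$$\hat\pi_j=\frac{\rho^j-a}{1-a}.$$
Let $U$ have all entries $1/V$, and let $\hat x$ be the empirical distribution of the context. Its conditional mean is $P_y$, where $P=\bar\omega\pi+(1-\bar\omega)U$ and $\bar\omega\in[\omega,1]$. Note that $\|P_y\|^2\le\|\pi_y\|^2\lesssim V^{-H_2}$. Under uniform attention, $h=E^\top\hat x$.

**Trimming.** Let $\pi^{\rm near}$ be the restriction of $\pi$ to distances below some cutoff, with row sum $\theta$. Replacing $\pi$ by $\pi-\pi^{\rm near}+\theta U$ changes every accuracy by at most $L\theta$.

We use the following standard facts.

**(F1)** A $c$-Lipschitz function of a standard Gaussian exceeds its mean by $s$ with probability at most $e^{-s^2/2c^2}$. Also $\mathbb E\|C^{1/2}E\|\le\sqrt{\operatorname{tr}C}+\sqrt{d\|C\|}$ for $C\succeq0$ [Ver18]. Hence $\|E\|^2\le2V$ w.h.p. Since $d\ge m$, any $V^{O(1)}$ such matrices of trace at most $\tau$ and norm at most $\tau'$ satisfy $\mathbb E\max_C\|E^\top CE\|\lesssim\tau+d\tau'$.

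**(F2)** A polynomial $X$ of degree $k$ in independent Gaussians or signs satisfies $\|X\|_{L^s}\le(s-1)^{k/2}\|X\|_{L^2}$ for $s\ge2$ [OD14].

**(F3)** Independent $n\times n$ matrices $X_i\succeq0$ satisfy $\mathbb E\|\sum X_i\|\lesssim\|\sum\mathbb EX_i\|+\log(2n)\,\mathbb E\max_i\|X_i\|$ [Tro16].

**(F4)** Let $\psi(y)\in\mathbb R^n$ be deterministic. W.h.p., for all $B\in\mathbb R^{d\times n}$ and $T\in\mathbb R$, the fraction of $y$ with $\langle e_y,B\psi(y)\rangle>T\|B\psi(y)\|$ is within $m\sqrt{dn/V}$ of its expectation.

Indeed, this class is defined by boundedly many polynomial inequalities of bounded degree in $dn+1$ parameters. It has VC dimension $O(dn)$ [GJ95], so the VC inequality applies. Taking $n=1$ shows that, w.h.p., a uniform token $t$ satisfies
$$\sup_{\|v\|=1}\Pr_t\big(|\langle v,e_t\rangle|\le s\big)\le s+O(m\sqrt{d/V})\quad\text{for all }s>0.\tag{1}$$
It also shows that, for each constant $T$, w.h.p.,
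$$f_y\le T\|W_Vh\|\ \text{ implies an error, for all weights and contexts.}\tag{2}$$

**(F5)** If $\|W\|_F=1$ and $h$ is a random vector, then
$$\Pr(\|Wh\|\le s/2)\le2\sup_{\|v\|=1}\Pr(|\langle v,h\rangle|\le s).$$
To see this, write $\|Wh\|^2=\sum_iw_i\langle v_i,h\rangle^2$ with $\sum_i w_i=1$. On the left-hand event, the indices with $|\langle v_i,h\rangle|\le s$ carry at least half the weight. Apply Markov's inequality.

**Lemma 4.** *Let $k=\kappa m+O(1)$, with $\kappa>0$ constant.*

*(a) $\delta_2<H_2\le\delta_1$, and $\Gamma+2D\le1$ on $[r_2,p]$.*

*(b) If $\beta>\beta_c$, then $\kappa_1<\kappa_\infty<\kappa_0$ and $\rho^{\kappa_\infty m}=a\sqrt V$.*

*(c) If $\kappa\le\max\{\kappa_1,\kappa_\infty\}$, then $a=o(\rho^k)$. Hence $\hat\pi_k\sim\rho^k$ and $\|\Pi_k\pi\|\lesssim\rho^k$.*

*(d) If $\kappa\le\kappa_\infty$, then $|(\Pi_k\pi)(y,y)|\lessapprox\rho^k/\sqrt V$ and $\|\Pi_k\pi_y\|^2\gtrapprox V^{H(\kappa)-1}\rho^{2k}$. The last bound also holds in reverse if $\kappa\ge\kappa_2$.*

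*Proof.* Differentiation gives three facts:

- The convex function $\Gamma+D$ has minimum $H_2$ at $r_2$.
- The concave function $H(x)-\ell x$ has maximum $\log(1+\rho)$ at $\kappa_1$.
- The concave function $H(x)-2\ell x$ has maximum $1-H_2$ at $\kappa_2$.

(a) The third fact gives $\delta_2<H_2$. Bounding relative entropy by the $\chi^2$ divergence,
$$D(r_2)\le\log\Big(1+\frac{\rho^2(1-\rho^2)}{(1+\rho^2)^2}\Big)\le1-H_2.$$
This gives $H_2\le\delta_1$, and $\Gamma+2D\le1$ at $r_2$. The latter also holds at $p$, hence on $[r_2,p]$ by convexity.

(b) The identity is the definition of $\kappa_\infty$. Since $\kappa_1<\kappa_0$, the second fact gives $\frac12-\ell\kappa_0<\log(1+\rho)<\frac12-\ell\kappa_1$.

(c) Use (b) and $\rho^{\kappa_1m}=aV^{1-H(\kappa_1)}$, with $\kappa_1<1/2$.

(d) If $\beta>\beta_c$, the diagonal entry is at most $V^{-1}\sum_j\binom mj|\hat\pi_j|\lesssim a\lesssim\rho^k/\sqrt V$. Otherwise $\kappa\le\kappa_0\le\kappa_1$. Since $\pi$ has zero diagonal, the entry then has absolute value
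$$V^{-1}\sum_{j<k}\tbinom mj\hat\pi_j\lessapprox V^{H(\kappa)-1}\rho^k\le\rho^k/\sqrt V.$$

Next, $V\|\Pi_k\pi_y\|^2=\sum_{j\ge k}\binom mj\hat\pi_j^2$. The term $j=k$ gives the lower bound. For $\kappa\ge\kappa_2$ the sum is $\lessapprox V^{H(\kappa)}\rho^{2k}+Va^2$. If $\beta>\beta_c$, then $Va^2\lesssim\rho^{2k}$. Otherwise $Va^2\le V^{H(\kappa_1)-2\ell\kappa_1}\le V^{H(\kappa)-2\ell\kappa}$. ∎

### A.2 Proofs for Section 4.1

Let $\Pi=\Pi_k$ with $n_k\le d/2$, allowing $k=0$. Let $Q$ project onto the null space of $(I-\Pi)E$, which has dimension $d'=d-n_k$. The matrices $\Pi E$ and $(I-\Pi)E$ are independent, so
$$EQE^\top\overset{d}{=}\Pi G\Pi,\qquad G=\sum_{i\le d'}g_ig_i^\top,\quad g_i\sim N(0,I_V)\text{ independent}.\tag{3}$$

**Lemma 5.** *Let $K=\Pi K$ be a kernel with $(KP_y)_y-(KP_y)_t\ge\Delta>0$ for all $t\ne y$. Put $M=\max_{t,z}|K(t,z)|$ and $v=\max_t\sum_zP(y,z)K(t,z)^2$. Suppose that*

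*(A) $v/\Delta^2+M/\Delta=o(L/m)$, and*

*(B) $\displaystyle\frac1{\Delta^2}\Big[\frac{\|KP_y\|^2}d+\frac{V\|K_y\|^2}{d^2}\Big(\|\Pi P_y\|^2+\frac1L\Big)\Big]$ is negligible.*

*Then uniform attention succeeds with $W_V=Q\big(E^\top KE-(\operatorname{tr}K)I\big)Q$.*

*Proof.* By (A), Bernstein's inequality and a union bound, w.h.p. $(K\hat x)_y-(K\hat x)_t\ge\Delta/2$ for all $t\ne y$.

Fix the context, and put $u=\Pi\mathbf 1_t$ and $b=\Pi\hat x$. By (3), $f_t=u^\top(GKG-(\operatorname{tr}K)G)b$ in distribution. With $N_i=g_ig_i^\top-I$ and $N=\sum_iN_i$,
$$GKG-(\operatorname{tr}K)G-d'^2K=d'(NK+KN)+\sum_{i\ne j}N_iKN_j+\sum_i\big(N_iKN_i-(\operatorname{tr}K)g_ig_i^\top\big).$$
We bound the $L^2$ norms after multiplying by $u^\top$ and $b$, using $\mathbb E(w^\top N_iw')^2\le2\|w\|^2\|w'\|^2$.

- The first term contributes $O(d^{3/2}(\|Kb\|+\|K_t\|\|b\|))$.
- In the second, each summand contributes at most $2\|K\|_F\|b\|$. Distinct unordered pairs $\{i,j\}$ are orthogonal, so the total is $O(d\|K\|_F\|b\|)$.
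- Each summand of the third equals $(g^\top Kg-\operatorname{tr}K)gg^\top-gg^\top K-Kgg^\top+K$. By Hölder's inequality and (F2), it contributes $O(\|K\|_F\|b\|)$.

Now $\|K\|_F=\sqrt V\|K_y\|$. Applying (F2) with $s=2m$ shows that, with probability at least $1-1/V$, all $t$ satisfy
$$|f_t/d'^2-(K\hat x)_t|\lessapprox\frac{\|K\hat x\|}{\sqrt d}+\frac{\sqrt V\|K_y\|\|\Pi\hat x\|}d.$$
Finally, $\mathbb E\|K\hat x\|^2\le\|KP_y\|^2+\|K_y\|^2/L$ and $\mathbb E\|\Pi\hat x\|^2\le\|\Pi P_y\|^2+1/L$. By (B), the right side is $o(\Delta)$ w.h.p. ∎

**The ball kernel.** Fix $0<r\le p$ and put $j_0=\lfloor rm\rfloor$. Let $K$ be the indicator of $1\le D_H\le j_0$, and take $\Pi=I$.

The support of $K_y$ consists of the most likely tokens under $\pi_y$. Every token outside it is less likely, by a factor at least $e^{1/\beta}$, than a token at distance $j_0$.

Let $D_H(y,t)=j\ge1$, and draw $z$ uniformly at distance $j_0$ from $y$. Then $D_H(z,t)\le j_0$ requires flipping at least half of the $j$ coordinates where $t$ and $y$ differ. By Markov's inequality this has probability at most $2r<1$. The supports of $K_y$ and $K_t$ have equal size, so we may take
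$$\Delta\asymp\tbinom m{j_0}p^{j_0}(1-p)^{m-j_0}\gtrsim V^{-D(r)}/\sqrt m.$$
Chernoff's bound gives $v=\|KP_y\|_\infty\lesssim V^{-D(r)}$. Also $\|K_y\|^2=\|KP_y\|_1\le V^{H(r)}$, so $\|KP_y\|^2\lesssim V^{H(r)-D(r)}$. Lemma 5 therefore gives success for $L\ge V^\lambda$ provided
$$L\ge m^3V^{D(r)},\qquad\delta>\Gamma(r),\qquad2\delta>1+\Gamma(r)+D(r)-\min\{\lambda,H_2\}.\tag{4}$$

*Proof of Theorem 1.* Take $r=p$ and $\lambda=0$ in (4). ∎

### A.3 Proofs for Section 4.2

**Lemma 6.** *Let $\mathbf t=(t_1,t_2,t_3)$ and $z$ be random tokens, independent of $E$, each marginally uniform. Suppose that the conditional probabilities of $z$ given $\mathbf t$, and of each $t_i$ given $z$, are at most $p_*$, where*
$$p_*+d/V+d^2p_*/V\le V^{-\epsilon}.$$
*Let $g\sim N(0,I_d)$ be independent of everything else. Put $u=(e_{t_1},e_{t_2},e_{t_3},g)$ and $\eta=V^{-\epsilon/100}$.*

*W.h.p. over $E$, the following holds for all $M_1,M_2,M_3\in\mathbb R^{4d\times d}$ of Frobenius norm at most 1. One can couple $z$ to a standard Gaussian $g'$, independent of $(\mathbf t,g)$, so that $\max_i|u^\top M_i(e_z-g')|\le\eta$ with probability at least $1-\eta$.*

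*Proof.* Put $\phi(v,e)=e^{\mathrm i\langle v,e\rangle}-e^{-\|v\|^2/2}$ and
$$Z(M)=\Big\|\sum_z\Pr(z\mid\mathbf t)\,\phi(M^\top u,e_z)\Big\|_{L^2(\mathbf t,g)}.$$
We first show that, for $1\le\Theta\le V$,
$$\mathbb E\sup_{\|M\|_F\le\Theta}Z(M)\lesssim\Theta m^{3/2}V^{-\epsilon/2}.\tag{5}$$

*Decoupling.* The terms with $z\in\{t_1,t_2,t_3\}$ contribute at most $6p_*$. Let $S$ be a uniformly random set of tokens. For every other $z$, the event "$z\in S$ and $t_1,t_2,t_3\notin S$" has the same probability, which is at least $1/16$.

By Jensen's inequality, at the cost of a factor 16, we may fix $S$, sum only over $z\in S$, and set $u=0$ whenever some $t_i\in S$. Condition on the embeddings outside $S$. Then $u$ is independent of the remaining $e_z$. The number $\Lambda=\max_z\|\mathbb E[uu^\top\mid z]\|$ is now fixed, and (F1) bounds its expectation by $O(1+dp_*)$.

*Splitting by scale.* Write $M=\sum_{0\le j\le m}M^{(j)}$, where $M^{(j)}$ retains the singular values with indices in $[2^j,2^{j+1})$. These matrices have orthogonal row spaces, and $\|M^{(j)}\|\le\Theta2^{-j/2}$. With $v_j=(M^{(j)})^\top u$, telescoping gives
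$$\phi(M^\top u,e)=\sum_je^{-\|v_{>j}\|^2/2}\,e^{\mathrm i\langle v_{<j},e\rangle}\,\phi(v_j,e),$$
where $v_{<j}$ and $v_{>j}$ denote partial sums. The first factor is at most 1 and does not depend on $e$. For each $j$ it therefore suffices to bound the supremum of
$$Y(N,N')=\Big\|\sum_{z\in S}\Pr(z\mid\mathbf t)\,e^{\mathrm iu^\top Ne_z}\phi(N'^\top u,e_z)\Big\|_{L^2(\mathbf t,g)}.$$
Here $N,N'$ have orthogonal row spaces, ranks at most $2^j$, Frobenius norms at most $\Theta$, and $\|N'\|\le\Theta2^{-j/2}$.

Fix such a pair, and condition on the projections of the $e_z$ onto the row space of $N$. The summands are independent and centered, so $\mathbb EY\le2\sqrt{p_*}$. Moving each $e_z$ by a vector $w_z$ in the row space of $N'$ changes $Y$ by at most
$$\big(\mathbb E(u^\top N'w_z)^2\big)^{1/2}\le\Theta2^{-j/2}\sqrt{\Lambda/V}\,\Big(\sum_z\|w_z\|^2\Big)^{1/2}.$$

The admissible pairs have a $V^{-4}$-net of size $\exp(O(2^jdm))$. Passing to the net changes $Y$ by $O(V^{-4}(1+\max_z\|e_z\|)\|u\|_{L^2})$, which has expectation $O(V^{-3})$. Gaussian concentration bounds the expected maximum over the net by $O(\sqrt{p_*}+\Theta\sqrt{\Lambda dm/V})$. The factors $2^j$ have cancelled. Averaging over $\Lambda$ and summing over $j$ proves (5).

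*Coupling.* Put $s=V^{-\epsilon/30}$ and $\Theta=s^{-2}$. By (5), w.h.p. $\sup Z\le s^8$. Consider the conditional laws of $(u^\top M_ie_z)_{i\le3}$ and $(u^\top M_ig')_{i\le3}$ given $(\mathbf t,g)$. Taking $M=\sum_i\xi_iM_i$, their characteristic functions differ on average by at most $s^8$ whenever $\|\xi\|_1\le s^{-2}$.

Convolve both laws with $N(0,s^2I_3)$. By Fourier inversion, their densities differ on average by $O(s^5)$ at each point. The second law has average mass $O(s^2)$ outside $[-1/s,1/s]^3$, because $\|E\|^2\le2V$. Their average total variation distance is therefore $O(s^2)$. Couple them maximally and remove the added noise, which has size $O(s)$ in $L^2$. ∎

*Proof of Theorem 2.* Choose $0<r<p$ with $\Gamma(r)>2\delta-1$, and trim distances up to $rm$. The trimmed mass is $O(V^{-D(r)})$, and all token probabilities are now at most $p_*\lesssim V^{-\Gamma(r)}$. The hypothesis of Lemma 6 holds for some $\epsilon>0$.

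Take $\lambda_0<\min\{D(r),\epsilon/10^4\}$. Then trimming costs $o(1)$, and $L\le\eta^{-1/100}$. Fix $E$ satisfying (1), (2), $\|E\|^2\le2V$ and the two applications of Lemma 6 below. All subsequent estimates are uniform in the weights.

Normalize $W=W_V$ so that $\|W\|_F=1$; the zero matrix has accuracy zero. Put $q=z_L$, and write the attention scores as $\tau e_q^\top Ae_{z_l}$, with $\|A\|_F=1$ and $\tau\ge0$. By (1) and (F5), $\|A^\top e_q\|\ge\eta^{1/8}$ w.h.p. Let $t$ be an independent uniform token.

*Step 1: replace the context.* Apply Lemma 6 with $\mathbf t=(q,y,t)$ and $z=z_l$, for each $l<L$. We obtain independent standard Gaussians $g_l$, independent of $(q,y,t)$. W.h.p., replacing each $e_{z_l}$ by $g_l$ changes each of
$$e_q^\top Ae_{z_l},\qquad e_y^\top We_{z_l},\qquad e_t^\top We_{z_l}$$
by at most $\eta$. Write $\tilde\alpha,\tilde h,\tilde f$ for the attention weights, hidden state and logits after this replacement.

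*Step 2: replace the target.* The weights $\tilde\alpha$ depend on the $g_l$ only through their components along $A^\top e_q$. The orthogonal components combine into a single Gaussian vector. Completing it with an independent normal coordinate gives
$$\tilde h=c_1e_q+c_2A^\top e_q+c_3g,$$
where $g$ is standard Gaussian and independent of $(q,y,t)$. Here $c_1,c_3\in[0,1]$. The coefficient $c_2$ is bounded by twice a maximum of $L$ absolute standard normals, divided by $\|A^\top e_q\|$. So $|c_2|\le\eta^{-1/4}$ w.h.p.

Apply Lemma 6 with $\mathbf t=(q,q,q)$ and $z=y$ to the forms $e_y^\top We_q$, $e_y^\top WA^\top e_q$ and $e_y^\top Wg$. Given $q$, the target is independent of $(g,c_1,c_2,c_3)$. We obtain a standard Gaussian $g'$, independent of $\tilde h$, such that w.h.p.
$$|\tilde f_y-g'^\top W\tilde h|\le3\eta^{3/4}.\tag{6}$$

*Step 3: the logits are stable.* If $\tau\le\eta^{-1/2}$, then $\|\alpha-\tilde\alpha\|_1\lesssim\sqrt\eta$ w.h.p.

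Suppose $\tau>\eta^{-1/2}$. The numbers $e_q^\top Ag_l$ and $e_q^\top Ae_q$ are pairwise $\eta^{1/4}$-separated, except with probability $O(L^2\eta^{1/8})+o(1)$. Both attention vectors then put all but $Le^{-\eta^{-1/4}/2}$ of their mass on the same position. The same bound on $\|\alpha-\tilde\alpha\|_1$ follows.

The values $e_y^\top Wg_l$, $e_t^\top Wg_l$ and $e_t^\top We_q$ have bounded second moments. By Step 2, $e_y^\top We_q$ is w.h.p. within $\eta$ of $g'^\top We_q$, which does too. All these values are thus at most $\eta^{-1/4}$ in absolute value w.h.p. Hence, w.h.p.,
$$|f_y-\tilde f_y|+|f_t-\tilde f_t|\lesssim\eta^{1/4}.\tag{7}$$

*Step 4: the output is not too small.* We first claim that a standard normal $\gamma$ satisfies, for all real $x,b$,
$$\Pr(|\gamma-xe^{-b\gamma}|\le s)\lesssim\sqrt s.\tag{8}$$
Assume $s\le1/16$, and put $F(\gamma)=\gamma-xe^{-b\gamma}$. Then $F'=1+b\gamma-bF$.

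The event $|1+b\gamma|\le2\sqrt s\max\{1,|b|\}$ has probability $O(\sqrt s)$. For $|b|\ge1$ this is immediate. For $0<|b|<1$, the relevant interval has length $4\sqrt s/|b|$ and lies where the normal density is $O(|b|)$. For $b=0$ the event is empty.

Off this event, $|F|\le s$ implies $|F'|\ge\sqrt s$. Since $F$ has at most two monotone pieces, (8) follows.

Now fix a unit vector $v$, let $s=2\eta^{1/8}$, and suppose $|\langle v,\tilde h\rangle|\le s$. There are two cases.

- If $\tilde\alpha_l\le\sqrt s$ for all $l<L$, then $|\langle v,e_q\rangle|\le2s+2\sqrt s\sum_{l<L}|\langle v,g_l\rangle|$. By (1), this has probability $O(L\sqrt s+\eta)$.
- Otherwise $|\langle v,\tilde h\rangle/\tilde\alpha_l|\le\sqrt s$ for some $l<L$. Conditional on everything except $\gamma=\langle v,g_l\rangle$, this ratio has the form in (8). The total probability is $O(Ls^{1/4})$.

Both bounds tend to zero. By (F5), $\|W\tilde h\|\ge\eta^{1/8}$ w.h.p.

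*Conclusion.* Fix a small constant $\theta$. Outside probability $O(\theta)+o(1)$,
$$|g'^\top W\tilde h|\le\|W\tilde h\|/\theta,\qquad|\tilde f_t|\ge\theta\|W\tilde h\|,\qquad|f_t|\le\|Wh\|/\theta.$$
The second inequality is (1), and the others follow from Chebyshev's inequality. Combining these with (6), (7) and Step 4 gives $f_y\le4\theta^{-3}\|Wh\|$. This is an error by (2). Since $\theta$ is arbitrary, the accuracy tends to zero. ∎

### A.4 Proofs for Sections 4.3 and 4.4: constructions

Let $\lambda>\lambda^*(\delta)$ and $L\ge V^\lambda$.

**Phase I, and phase II with $\delta>\Gamma(r_2)$.** Use the ball kernel. In phase I take $r\in[r_2,p)$ with $\Gamma(r)=2\delta-1$. Then $D(r)<\min\{\lambda,H_2\}$, so (4) holds.

In phase II take $r=r_2$. Then $\lambda>1+H_2-2\delta>D(r_2)$ and $\delta>1/2$, so (4) holds again.

**The degree-$k$ kernel.** For odd $k=\kappa m+O(1)$, with $\kappa$ as in Lemma 4(c), put
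$$K^0(y,z)=\tbinom mk^{-1/2}\sum_{|S|=k}\chi_S(y)\chi_S(z),\qquad X=\tbinom mk\rho^{2k},\qquad Y=V/d.$$
Then $\|K^0_y\|^2=V$ and $K^0P=\bar\omega\hat\pi_kK^0$.

For $t\ne y$, a fraction at least $k(m-k)/m^2$ of the sets $S$ have $\chi_S(t)\ne\chi_S(y)$. If $t$ is antipodal to $y$, this holds because $k$ is odd. Otherwise, pair up sets by exchanging a coordinate where $t,y$ agree with one where they differ.

Thus $\Delta\asymp\sqrt X$, and condition (B) for $K^0$ says that
$$\frac Y{\binom mk}+\frac{Y^2}X\Big(\|\Pi P_y\|^2+\frac1L\Big)\quad\text{is negligible}.\tag{9}$$

**Phase III.** Take $\kappa<\kappa_\infty$ slightly above $H^{-1}(1-\delta)$, with $K=K^0$ and $\Pi=\Pi_k$. Then $\kappa>\kappa_2$ and $n_k\le\sqrt V\le d/2$.

Lemma 4(d) gives $\|\Pi P_y\|^2\lessapprox X/V$, and $Y^2/V$ is negligible. The exponent of $Y^2/X$ tends to $\lambda^*$ as $\kappa\downarrow H^{-1}(1-\delta)$. So (9) holds. Condition (A) follows from $v\le M^2=\binom mk$ and $\lambda>2\ell\kappa$.

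**Phase II with $\delta\le\Gamma(r_2)$.** Take $\kappa=\kappa_2$ and $\Pi=I$. Up to powers of $m$, we have $X=(1+\rho^2)^m=V^{1-H_2}$. Hence $\|P_y\|^2\lessapprox X/V$. For some $\epsilon>0$,
$$V^\epsilon X\le Y\le V^{-\epsilon}\tbinom mk,\qquad L\ge V^\epsilon Y^2/X.$$
Together with $\delta>1/2$, this gives (9).

To obtain (A), form $K$ by zeroing the entries of $K^0$ that exceed $Y^2/\sqrt X$ in absolute value. By (F2), $\sum_zK^0(y,z)^4\le V9^k$. Also $9^k\lessapprox X^{2.2}$, because $\kappa_2\le\ln(1+\rho^2)$. Therefore
$$\|K_y-K^0_y\|^2\le V9^kX/Y^4\le V^{-\epsilon}dX.$$
By convexity and Cauchy–Schwarz, respectively,
$$\|(K-K^0)P_y\|^2\le V^{-\epsilon}dX,\qquad\|(K-K^0)P_y\|_\infty^2\lessapprox V^{-\epsilon}X^2/Y=o(X).$$
So the gap $\Delta\asymp\sqrt X$ and condition (B) survive. Finally, $v\le\|P_y\|\sqrt{V9^k}\lessapprox X^{1.6}$ and $M/\Delta\lesssim Y^2/X$. This gives (A).

**Phase IV.** Here $\beta>\beta_c$. By Lemma 4(b), $V^{\lambda^*}\asymp1/(da^2)$. Choose $\kappa\in(\kappa_\infty,\kappa_0)$ with $H(\kappa)<\delta$. Take $k=\lceil\kappa m\rceil$, $\Pi=\Pi_k$ and $W_V=-Q$.

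The kernel $\pi^\circ=(1-a)\pi+aI$ has eigenvalues $\rho^j$, and
$$-\Pi P=\frac{\bar\omega}{1-a}(a\Pi-\Pi\pi^\circ).$$
The entries of $I-\Pi$ are at most $n_k/V=o(1)$ in absolute value. Those of $\Pi\pi^\circ$ are at most
$$V^{-1}\sum_{j\ge k}\tbinom mj\rho^j=a\Pr(\mathrm{Bin}(m,\kappa_1)\ge k)=o(a).$$
Thus $-\Pi P_y=\bar\omega a\mathbf 1_y+o(a)$ in the maximum norm.

Since $d\lesssim V^{1-\delta_\infty}$ and $a\le V^{H(\kappa_1)-1}$, we have $da\lesssim1$. Hence $1/(La)$ is negligible. The entries of $\Pi$ are bounded by 1, and $\sum_zP(y,z)\Pi(t,z)^2\le2a$. Bernstein's inequality gives $-\Pi\hat x=\bar\omega a\mathbf 1_y+o(a)$ in the maximum norm, w.h.p.

By (3) and (F2), w.h.p. all $t$ satisfy
$$|f_t/d'+(\Pi\hat x)_t|\lessapprox\|\Pi\hat x\|/\sqrt d.$$
Moreover,
$$\mathbb E\|\Pi\hat x\|^2\lessapprox a^2+V^{H(\kappa)-1}\rho^{2k}+1/L\lessapprox V^{H(\kappa)}a^2+1/L,$$
which is a negligible multiple of $da^2$. The target therefore has the largest logit w.h.p. This proves the success assertion of Theorem 3. ∎

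### A.5 Proofs for Section 4.3: lower bounds

**Lemma 7.** *Let $C_y\succeq0$ be $V\times V$ matrices with*
$$\operatorname{tr}C_y\le\tau,\qquad\|C_y\|\le\tau_1,\qquad\Big\|V^{-1}\sum_yC_y\Big\|\le\tau_2,\qquad C_y(y,y)\le\tau_3.$$
*Then*
$$\mathbb E\sup_{\|W\|_F=1}\frac1V\sum_y\|C_y^{1/2}EW^\top e_y\|^2\lesssim\tau+\frac{md^2\tau_1}V+d\tau_2+d\tau_3.$$

*Proof.* Expand the vector as $\sum_z(e_y^\top We_z)C_y^{1/2}\mathbf 1_z$, and treat $z=y$ and $z\ne y$ separately.

The matrix $\mathbb E(e\otimes e)(e\otimes e)^\top$ has norm $d+2$. By (F3), the terms $z=y$ contribute $O(\tau_3(d+md^2/V))=O(d\tau_3)$.

For the other terms, keep only $y\in S$ and $z\notin S$, for a uniformly random set $S$, and multiply by 4. By Jensen's inequality, this does not decrease the expected supremum. Replace the $e_z$ by an independent copy $E'$, and restore the omitted terms, again by Jensen's inequality. The resulting bound is
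$$\frac{16}V\,\mathbb E\Big\|\sum_ye_ye_y^\top\otimes E'^\top C_yE'\Big\|.$$
Apply (F3) conditionally on $E'$, and then (F1). This gives $O\big(\tau+d\tau_2+\frac{md}V(\tau+d\tau_1)\big)$. ∎

**Proposition 8.** *Let the context tokens be conditionally independent given $y$. Suppose their laws are kernels with entries at most $p_*$ and diagonal at most $1/V$, and let $P$ be the average kernel. For some $k\ge1$, put*
$$\Pi=\Pi_k,\qquad R=\Pi P,\qquad\sigma=\|R_y\|,\qquad\nu^2=\sigma^2+1/L.$$
*Suppose that $\nu\ge V^{-O(1)}$ and that*
$$p_*,\qquad\frac{dn_k}V,\qquad\frac{d^2p_*}V,\qquad\frac1{\nu^2}\Big(\frac{d^2\sigma^2}V+\frac{d\|R\|^2}V+dR(y,y)^2\Big)$$
*are negligible. Then uniform attention fails.*

*Proof.* Normalize $W=W_V$ by $\|W\|_F=1$, and fix a small constant $\eta$. Put $\xi=\hat x-P_y$, and split $h$ into
$$h^0=E^\top(I-\Pi)P_y,\qquad h^1=E^\top(R_y+\xi).$$

*Step 1: $h^1$ contributes at the scale $\nu$.* Given $y$, the second moment matrix of $R_y+\xi$ is dominated by $C_y=R_yR_y^\top+\operatorname{diag}(P_y)/L$. In Lemma 7 we may take
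$$\tau=\nu^2,\qquad\tau_1=\sigma^2+\frac{p_*}L,\qquad\tau_2=\frac{\|R\|^2+1/L}V,\qquad\tau_3=R(y,y)^2+\frac1{VL}.$$
Lemma 7 and (F1) bound the expected suprema over $W$ of the second moments of $e_y^\top Wh^1$ and $\|Wh^1\|$ by $O(\nu^2)$. So, with probability $1-O(\eta)$ over $E$, every $W$ satisfies
$$|e_y^\top Wh^1|\le\nu/\eta,\qquad\|Wh^1\|\le\nu/\eta\tag{10}$$
outside a set of examples of probability $O(\eta)$.

*Step 2: the output has norm at least of order $\nu$.* The vector $L\xi$ is a sum of $L$ independent centered vectors. Each has norm at least $1-p_*$ and covariance at most $p_*I$. The cross terms in $\|L\xi\|^2$ have variance at most $2L^2p_*$, so $\|\xi\|^2\ge(1-o(1))/L$ w.h.p. Also
$$\mathbb E\|(I-\Pi)\xi\|^2\le\frac{n_k}{VL},\qquad\mathbb E\langle R_y,\xi\rangle^2\le\frac{p_*\sigma^2}L\le p_*\nu^4.$$
Expanding $\|\Pi\hat x\|^2=\|R_y+\Pi\xi\|^2$ gives $\|\Pi\hat x\|\ge\nu/2$ w.h.p.

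Fix a unit vector $v$, so that $g=Ev$ is standard Gaussian in $\mathbb R^V$. Choose a 1-Lipschitz function $\varphi$ between the indicators of $[-2,2]$ and $[-3,3]$. Averaging over examples, define
$$F(g)=\mathbb E\,\varphi\big(\langle\hat x,g\rangle/(\eta\nu)\big).$$
Condition on $(I-\Pi)g$. For each example, $\langle\hat x,g\rangle$ is normal with variance $\|\Pi\hat x\|^2$. So $F$ has conditional mean at most $5\eta+o(1)$. Its Lipschitz constant in $\Pi g$ is at most $\sqrt{\tau_2}/(\eta\nu)$, and $d\tau_2/\nu^2$ is negligible. By (F1),
$$\Pr(F>6\eta)\le\exp(-c\eta^4dV^\epsilon)$$
for some constants $c,\epsilon>0$.

Take a union bound over a net of the unit sphere with mesh $\eta\nu/V$ and size $e^{O(dm)}$. W.h.p. $\|h\|\le V$ for all contexts. Hence, w.h.p., every unit $v$ satisfies $\Pr(|\langle v,h\rangle|\le\eta\nu)\le6\eta$. By (F5), every $W$ then satisfies
$$\|Wh\|\ge\eta\nu/2\tag{11}$$
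outside probability $12\eta$.

*Step 3: $h^0$ has too few degrees of freedom.* The deterministic vectors $(I-\Pi)P_y$ lie in a space of dimension $n_k$. Thus $Wh^0=B\psi(y)$, with $\psi(y)\in\mathbb R^{n_k}$ deterministic. By (F4), w.h.p. every $W$ satisfies
$$e_y^\top Wh^0\le\|Wh^0\|/\eta\tag{12}$$
for all but an $O(\eta)$ fraction of targets.

Together, (10)–(12) give $f_y\le\eta^{-1}\|Wh\|+2\eta^{-2}\nu\le5\eta^{-3}\|Wh\|$. This is an error by (2). Since $\eta$ is arbitrary, the proposition follows. ∎

*Proof of Theorem 3(a).* Choose $\kappa$ with $\delta<H(\kappa)<\delta_\infty\le1/2$, and let $k=\lceil\kappa m\rceil$. Both $d^2/V$ and $dn_k/V$ are negligible, as is $p_*\le2a$. By Lemma 4, $\sigma\ge V^{-O(1)}$ and
$$\frac{d\|R\|^2}V+dR(y,y)^2\lessapprox\frac{d\rho^{2k}}V\lessapprox dV^{-H(\kappa)}\sigma^2.$$
Proposition 8 applies for every $L$. ∎

*Proof of failure in Theorem 3(b).* Let $L\le V^\lambda$ with $\lambda<\lambda^*(\delta)$.

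**Phase I.** Let $\Gamma(r)=2\delta-1$, and choose $r'\in(r,p)$ with $\lambda<D(r')$. Trim distances up to $r'm$, which costs $o(1)$. Take $k=1$. Since $\Gamma+D$ increases beyond $r_2$,
$$p_*\lesssim V^{-\Gamma(r')},\qquad\sigma^2\lessapprox V^{-\Gamma(r')-D(r')}.$$
So $d^2p_*/V$ and $Ld^2\sigma^2/V$ are negligible. Also $\|R\|\le1$ and $|R(y,y)|\le1/V$. Lemma 4(a) gives $\lambda<D(r)\le1-\delta$, so $Ld/V$ is negligible. Proposition 8 applies.

**Phases II–IV.** Take $\kappa$ slightly below $\min\{H^{-1}(1-\delta),\kappa_\infty\}$. Put $k=\lceil\kappa m\rceil$, $\Pi=\Pi_k$ and $\sigma_0=\|\Pi\pi_y\|$. For some $\epsilon>0$,
$$\frac{dn_k}V\le V^{-2\epsilon},\qquad\frac{d^2\sigma_0^2}V+\frac{d\rho^{2k}}V\le\frac{V^{-2\epsilon}}L.\tag{13}$$
The first inequality holds because $H(\kappa)<1-\delta$. For the second there are two cases.

- If $\delta\ge\delta_2$, then $\lambda^*=1+H_2-2\delta$, since the formulas agree at $\delta_2$. Use $\sigma_0^2\lesssim V^{-H_2}$ and $\binom mk\rho^{2k}\le V^{1-H_2}$.
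- If $\delta<\delta_2$, we may take $\kappa>\kappa_2$. The exponent of $d\rho^{2k}/V$ approaches $-\lambda^*$. By Lemma 4(d), the other term is smaller.

Trim the entries of $\pi$ that exceed $V^{1-\epsilon}/d^2$. Every entry of $(I-\Pi)\pi$ is at most $n_k/V$ in absolute value, which is less than half this cutoff. Hence $\pi\le2\Pi\pi$ on the trimmed entries. It follows that
$$\|\pi^{\rm near}_y\|\le2\sigma_0,\qquad\theta\le4\sigma_0^2d^2V^{\epsilon-1}\le4V^{-\epsilon}/L.$$
Trimming therefore costs $o(1)$. Afterwards $p_*$ and $d^2p_*/V$ are negligible, and $R=\bar\omega\Pi(\pi-\pi^{\rm near})$. By Lemma 4 and the zero diagonal of $\pi^{\rm near}$,
$$\sigma\le3\sigma_0,\qquad\|R\|\lesssim\rho^k+\theta,\qquad|R(y,y)|\lessapprox\frac{\rho^k}{\sqrt V}+\frac{n_k\theta}V.$$
With (13) and $\nu^2\ge1/L$, all hypotheses of Proposition 8 hold. ∎
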